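\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vc}{d_{\mathrm{VC}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Optimal Regret--ERM Tradeoff in Agnostic Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

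\begin{document}
\maketitle

\begin{abstract}
How many calls to an empirical risk minimization (ERM) oracle does agnostic
online learning of a Littlestone class require? For regret near $\sqrt T$, the
best known algorithm makes $\cO(T^{\vc+1})$ calls, where $\vc$ is the VC
dimension, and the best known lower bound is $\Omega(\sqrt T)$ calls. We close
this gap at every query budget. For classes of bounded Littlestone dimension and
dual VC density $s$, the optimal regret with $Q$ calls, against an adaptive
adversary that sees the transcript of examples and calls, is
\[
  \sqrt T+\frac TQ+\frac{T^{1-1/(2s)}}{\sqrt Q}
\]
up to a factor $T^{o(1)}$. In particular, for $s>2$, regret $\tO(\sqrt T)$ takes
$\tilde\Theta(T^{1-1/s})$ calls. Every Littlestone class is therefore learnable
at a near-optimal rate with a sublinear total number of calls. The known
$\Omega(T/Q)$ lower bound has the right exponent for small budgets, and for
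$s>2$ it is followed by a second regime with a different slope. The algorithm
runs in polynomial time. In place of enumerating the labelings of the observed
instances, it samples mistake sequences of a realizable learner, at a constant
number of calls per sample, and bets on their predictions.
\end{abstract}

\section{Introduction}

In online classification, a learner labels $T$ instances one at a time and is
compared with the best concept of a class $\cC$ in hindsight. If $\cC$ has
Littlestone dimension $d$, the optimal regret is of order $\sqrt{dT}$
\cite{Lit88,BPS09,ABD21}. The algorithms behind this bound need detailed
knowledge of the class. In statistical learning, by contrast, a single ERM call
suffices.

This contrast led to a model in which the online learner reaches $\cC$ only
through an offline oracle. In the realizable case, $2^{\cO(d)}$ mistakes and
calls suffice \cite{AAD23,KS24}, and exponentially many mistakes are necessary
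\cite{KS24,AHR25}. In the agnostic case, the first algorithm used
$T^{2^{\cO(d)}}$ calls \cite{AAD23}. Attias, Hanneke and Ramaswami \cite{AHR26}
reduced this to $\cO(T^{\vc+1})$, and obtained regret $\tO(T^{1-c/2})$ from
$\cO(T^{1+c\vc})$ calls for $c\in(0,1)$. Their algorithms need only a weak
consistency oracle, but no better bound was known with ERM. They also proved
that $Q=o(\sqrt T)$ ERM calls force regret $\Omega(T/Q)$, and they left the
region between these bounds open. In particular, it was open whether the exponent
of $T$ in the oracle complexity can be bounded independently of the class. We ask:
\begin{center}
\emph{What is the smallest regret attainable with $Q$ ERM calls,\\
and which property of the class determines it?}
\end{center}

The answer depends on the \emph{dual VC density}: the exponent $s$ such that any
$n$ concepts cut the instance space into $\cO(n^s)$ regions. This exponent is at
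most the dual VC dimension, so it is finite for every Littlestone class.

\paragraph{Our Contributions.} Figure~\ref{fig:frontier} compares the frontier
with the earlier bounds.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Near-optimal regret from sublinearly many calls
(Section~\ref{sec:scout}).} For every $\beta>0$, we give a polynomial-time
learner that makes $Q$ calls and has regret
$\tO(\sqrt T+T/Q^{1-\beta}+T^{1-1/(2s)}/\sqrt Q)$. For $s>2$, this reduces the
number of calls for regret $\tO(\sqrt T)$ from $T^{\vc+1}$ to $T^{1-1/s}$.

\item \textbf{A matching lower bound (Section~\ref{sec:lower}).} For every real
$s\ge1$, regret $\Omega(T^{1-1/(2s)}/\sqrt Q)$ is unavoidable on classes of dual
VC density $s$ and Littlestone dimension $\cO(s)$. This holds for randomized
improper learners with unlimited computation. Together with the known lower
bounds, it determines the regret exponent for every polynomial budget.

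\item \textbf{$k$-realizable learning (Appendix~\ref{app:k}).} If some concept
makes at most $k$ mistakes and $s>2$, then $\cO(k^{1-1/s})$ calls give regret
$\tO(\sqrt k)$ with high probability, whatever the horizon. The exponent $1-1/s$
is optimal. The previous horizon-free learner, which is deterministic, has
$2^{\cO(d+k)}$ mistakes and calls \cite{AHR26}.
\end{enumerate}

Our results concern the dependence on $T$ and $Q$ for fixed dimensions. The power
of $\log T$ in our upper bound is doubly exponential in $d$, which is much worse
than in \cite{AHR26}. We also use the full ERM oracle, and do not improve the
bounds for weak consistency.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=7.5cm,y=5.5cm,font=\small]
\draw[->] (0,.4)--(1.6,.4) node[right]{$Q$};
\draw[->] (0,.4)--(0,1.1) node[above]{Regret};
\foreach \x/\l in {.2/T^{1/s},.5/\sqrt T,.8/T^{1-1/s},1/T,1.45/T^{\vc+1}}
  \draw (\x,.41)--(\x,.39) node[below]{$\l$};
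\foreach \y/\l in {1/T,.8/T^{1-1/s},.5/\sqrt T}
  \draw (.01,\y)--(-.01,\y) node[left]{$\l$};
\draw[orange,thick,dashed] (0,1)--(1,1)--(1.45,.5);
\draw[orange,thick,dashed] (.2,.8)--(.5,.5)--(.8,.5);
\draw[green!50!black,ultra thick] (0,1)--(.2,.8)--(.8,.5)--(1.55,.5);
\node at (.2,.91) {$T/Q$};
\node at (.68,.7) {$T^{1-1/(2s)}/\sqrt Q$};
\end{tikzpicture}
\caption{\textbf{Regret against ERM calls} for $s>2$, on schematic logarithmic
axes. The solid curve is the optimal tradeoff. The dashed curves are the upper
and lower bounds of \cite{AHR26}.}
\label{fig:frontier}
\end{figure}

\section{The Learning Model: Agnostic Online Learning with an ERM Budget}

We use the model of \cite{AHR26}. Let $\cX$ be an infinite set and let
$\cC\subseteq\{0,1\}^{\cX}$ be a nonempty class, unknown to the learner. On round
$t=1,\dots,T$:
\begin{enumerate}[itemsep=0pt]
\item The adversary selects $(x_t,y_t)\in\cX\times\{0,1\}$ and shows $x_t$.
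\item The learner may call the oracle. It then chooses $p_t\in[0,1]$ and predicts
$\hat y_t\sim\mathrm{Bernoulli}(p_t)$.
\item The label $y_t$ is shown.
\end{enumerate}
The adversary is adaptive. It knows $\cC$ and the transcript of earlier rounds,
which includes the oracle queries and their answers. Writing
$\tilde y_t=2y_t-1$, the regret is
\[
 \Reg_T=\sum_{t\le T}\mathbb I[\hat y_t\ne y_t]
 -\min_{c\in\cC}\sum_{t\le T}\mathbb I[c(x_t)\ne y_t]
 =\max_{c\in\cC}\sum_{t\le T}\tilde y_t\,(c(x_t)-\hat y_t).
\]

\begin{definition}[ERM Oracle]
An ERM oracle for $\cC$ is a fixed map that sends each finite sequence of labeled
examples, with repetitions allowed, to a concept in $\cC$ with the fewest errors
on it. Its tie-breaking rule is arbitrary.
\end{definition}

\begin{definition}[Dual VC Density]
The \emph{cells} of $f_1,\dots,f_n:\cX\to\{0,1\}$ are the nonempty level sets of
$x\mapsto(f_1(x),\dots,f_n(x))$. For real $s\ge1$, let $\cF(d,s,B)$ be the family
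of classes of Littlestone dimension at most $d$ in which, for every $n\ge1$, any
$n$ concepts have at most $Bn^s$ cells.
\end{definition}

By Sauer's lemma, a class of Littlestone dimension $d$ and dual VC dimension
$\vc^*\ge1$ lies in $\cF(d,\vc^*,2)$, and $\vc^*<2^{\vc+1}$ \cite{Ass83}. The
density can be far smaller than $\vc$. For example, zero sets of polynomials of
any fixed degree in two variables form a Littlestone class with $s=2$
\cite{RBG01}.

Let $R^\star(T,Q)$ be the minimax expected regret of learners that make at most
$Q\ge1$ calls on every run. The worst case is over classes in $\cF(d,s,B)$, their
ERM oracles, and adaptive adversaries. The notation $\tO$ hides constants and
powers of $\log T$ that depend only on $d,s,B$ and the parameter $\beta$ below.

\section{Background: Mistake Lists and the Cost of Enumeration}

We use the following realizable learner as a black box.

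\begin{lemma}[Base Learner {\cite[Section~4]{KS24}}]\label{lem:base}
There is a deterministic learner that makes at most $M=\cO(256^d)$ mistakes on
any sequence realizable by a class of Littlestone dimension at most $d$. It
changes state only after a mistake, when it makes at most one call for a concept
consistent with the examples on which it has erred. It predicts with the zero
function or with a majority vote of some of the returned concepts.
\end{lemma}

We take $M\ge1$. A \emph{mistake list} is a realizable sequence $S$ on every
example of which this learner errs, so $|S|\le M$. Let $g_S$ be its predictor
after $S$, and let $\cC_S$ be the set of concepts consistent with $S$. On any
instance sequence, each concept is reproduced by inserting at most $M$ mistakes
at the right times. The reduction of \cite{BPS09} keeps an expert for every
choice of times, and \cite{AHR26} keeps the $\cO(T^{\vc})$ realizable choices.

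\paragraph{Bottleneck 1: finding a useful list.} To avoid enumeration we would
like to sample a list. However, a uniformly guessed mistake time may be useful
with probability only $1/T$, and this loss compounds over the $M$ entries.

\paragraph{Bottleneck 2: the adversary sees the sample.} The adversary can favor
exactly those concepts that have not been sampled. Plain uniform convergence
controls them to accuracy $1/\sqrt m$ with $m$ samples, which suggests regret
$T/\sqrt Q$ at best.

\paragraph{Bypassing the bottlenecks.} We select each mistake by one perturbed
ERM call. The choice is useful with inverse polylogarithmic probability, provided
that the learner already performs well on shorter time intervals. An induction on
the length of the interval supplies this condition. To improve on $1/\sqrt m$,
the learner also balances its errors on the cells of the sampled predictors. The
dual VC density bounds the number of these cells.

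\section{Sampled Concepts for Online Unbiasedness Testing}\label{sec:scout}

\paragraph{Algorithm Overview.} Define the \emph{residual}
$r_t=\mathrm{sign}(y_t-p_t)\in\{-1,0,1\}$. For an interval $I$ of rounds, put
\[
 \mu_I(f)=\sum_{t\in I}r_tf(x_t),\qquad \|\mu_I\|=\max_{c\in\cC}|\mu_I(c)|.
\]
We call $\|\mu_I\|$ the \emph{norm} of $I$. Our learner, \texttt{SCOUT}, keeps
all these norms small, and its regret is bounded by the norm of $(0,T]$ plus one.
It maintains a collection of \emph{tests}. A test is a function
$f:\cX\to\{0,1\}$ together with an interval $Y$ on which it is active. A betting
rule forces $\mu_Y(f)$ to be small for every test. The oracle is used only to
generate tests.

Assume that $T$ is a power of two, $Q\le T$, and $1/\beta\ge4$ is an integer. Let
$\Lambda$ be the least power of two with $\Lambda\ge(\log_2T)^2$, and set
\begin{equation}\label{eq:K}
 K_0=1,\qquad K_{j+1}=(\Lambda^{M+3}K_j)^{1/\beta},\qquad K=K_{2M+2}.
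\end{equation}
Thus $K$ is a power of two and is polylogarithmic in $T$. Let $b$ be the least
power of two with $b\ge K^2T/Q$. A \emph{dyadic interval} is a set
$(i2^j,(i+1)2^j]\subseteq(0,T]$ of rounds. Each dyadic interval of length at
least $b$ is divided into $K$ equal \emph{blocks}.

\begin{algorithm}[ht]
\caption{Sampling a predictor for a block $Y$ of a dyadic interval $I$}
\label{alg:draw}
\textbf{Subroutine} \texttt{Pin}$(S,\sigma)$, for a mistake list $S$ and a sign
$\sigma$:
\begin{enumerate}[itemsep=1pt]
\item Independently draw $u,v,w$ uniformly from the $K$ left endpoints of blocks
of $I$, and $n,\Delta$ uniformly from $\{1,2,4,\dots,T\}$. Fail unless
$u<v\le w$.
\item Draw $t_1,\dots,t_n$ independently and uniformly from $P=(u,v]$. Write
$D(c)=\{t\in P:c(x_t)\ne g_S(x_t)\}$.
\item With one ERM call, find $\hat c\in\cC_S$ maximizing
\[
 \sigma\mu_{(u,w]}(c)+\Delta\Big(|\{e:t_e\in D(c)\}|-3n\,|D(c)|/|P|\Big).
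\]
\item Draw $e$ uniformly from $\{e:t_e\in D(\hat c)\}$, and fail if this set is
empty. Return $S$ followed by $(x_{t_e},\hat c(x_{t_e}))$.
\end{enumerate}
\textbf{Sampler:} Draw $\sigma\in\{\pm1\}$ and $\ell\in\{0,\dots,M\}$ uniformly.
Apply \texttt{Pin} $\ell$ times, starting from the empty list, and output $g_S$
for the resulting list $S$. If an application fails, or its Step 1 draws $w$
beyond the left endpoint of $Y$, stop and output the zero function.
\end{algorithm}

Let $\pi_Y$ be the law of the output. It depends only on the rounds before $Y$.

\begin{algorithm}[ht]
\caption{Sampled Concepts for Online Unbiasedness Testing (\texttt{SCOUT})}
\label{alg:scout}
\textbf{Initialize:} The constant function $1$ is a test on $(0,T]$. Every test
has one \emph{bettor} for each rate $\eta\in\{\pm\frac12,\pm\frac14,\dots,
\pm\frac1T\}$, with initial wealth $W=T^{-4}$.

\textbf{For} $t=1,\dots,T$:
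\begin{enumerate}[itemsep=1pt]
\item \textbf{Sample.} For each dyadic $I$ with $|I|\ge b$ that has a block $Y$
starting at round $t$, set $m=|I|/b$ and do the following $\Lambda$ times
independently.
\begin{enumerate}[itemsep=0pt]
\item Draw $g_1,\dots,g_m,h_1,\dots,h_m$ independently from $\pi_Y$.
\item Make each $g_i$ a test on $Y$.
\item For $0\le j\le\log_2m$, make the indicator of each cell of
$h_1,\dots,h_{2^j}$ a test on $Y$. Its bettors are created when the cell is first
visited.
\end{enumerate}
\item \textbf{Predict.} Let $z_t=\sum W\eta f(x_t)$, summed over the bettors of
all active tests $f$. Set $p_t=\min\{1,\max\{0,z_t\}\}$.
\item \textbf{Update.} Observe $y_t$. Multiply the wealth of each of these
bettors by $1+\eta r_tf(x_t)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main Theorem: Regret under an ERM Budget]\label{thm:upper}
Fix $d,s,B$ and $\beta>0$. For all $T$ and $Q$ there is a learner that makes at
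most $Q$ ERM calls and, for every $\cC\in\cF(d,s,B)$ and every adaptive
adversary, satisfies
\[
 \E[\Reg_T]\le\tO\Big(\sqrt T+\frac{T}{Q^{1-\beta}}
 +\frac{T^{1-1/(2s)}}{\sqrt Q}\Big).
\]
Its running time and query lengths are $\tO(T^{C})$ for an absolute constant $C$,
counting an evaluation of a returned concept as one step.
\end{theorem}

\paragraph{Consequences of the Main Theorem.} Choosing $\beta$ small gives the
following.

\begin{corollary}[Sublinear Oracle Complexity]\label{cor:sub}
Regret $\tO(\sqrt T)$ is attainable with $\lceil T^{1-1/s}\rceil$ calls if $s>2$,
and with $T^{1/2+\epsilon}$ calls for any fixed $\epsilon>0$ if $s\le2$. For any
Littlestone class, $\cO(T^{1-1/\max\{3,\vc^*\}})$ calls suffice.
\end{corollary}

The full proof of the theorem is in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
Consider a dyadic interval $I$ of length $L\ge b$.

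\underline{Tests control the sampler.} Betting makes the residual nearly
uncorrelated with each sampled predictor and nearly balanced on each cell.
Chaining along the cells then bounds $\E_{g\sim\pi_Y}|\mu_Y(g)|$ by
$\tO(\sqrt L+b+\sqrt{bL^{1-1/s}})$ for every block $Y$ of $I$. The bound is
uniform over the data, so seeing the sample does not help the adversary.

\underline{The sampler detects a large norm.} Suppose that $I$ has a large norm
and its short subintervals have much smaller norms. Then the concept that leads
the perturbed objective at the end of a short piece was almost leading at its
start. One more sampled point $t_e$ in its disagreement set forces the oracle's
answer to agree with it at $x_{t_e}$. By symmetry among the sampled points,
\texttt{Pin} finds such a point with inverse polylogarithmic probability. After
at most $M$ pins, the predictor $g_S$ must itself correlate with the residual on
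later blocks.

\underline{Induction on scales.} A shortest dyadic interval violating the desired
norm bound would satisfy the hypothesis of the second step, which contradicts the
first.
\end{proof}

\section{Lower Bounds and the Optimal Tradeoff}\label{sec:lower}

The next bound allows the learner to query arbitrary points and to read the whole
truth table of each returned concept.

\begin{theorem}[Lower Bound under an ERM Budget]\label{thm:lower}
For every real $s\ge1$ there are $B_0,c_0>0$ such that, for all
$d\ge2\lceil3s\rceil$, $B\ge B_0$ and $T,Q\ge1$,
\[
 R^\star(T,Q)\ge c_0\Big(\sqrt T+\frac TQ+\frac{T^{1-1/(2s)}}{\sqrt Q}\Big).
\]
\end{theorem}

The first term is classical, the second is from \cite{AHR26}, and the third is
new. Since $\beta$ in Theorem~\ref{thm:upper} is arbitrary, the two theorems give
the frontier.

\begin{corollary}[The Optimal Tradeoff]
For $d,s,B$ as in Theorem~\ref{thm:lower} and every $q\ge0$,
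\[
 \lim_{T\to\infty}\frac{\log R^\star(T,\lceil T^q\rceil)}{\log T}
 =\max\Big\{\frac12,\ 1-q,\ 1-\frac1{2s}-\frac q2\Big\}.
\]
For $s>2$, regret $\tO(\sqrt T)$ takes $\tilde\Theta(T^{1-1/s})$ calls.
\end{corollary}

In particular, over all classes of Littlestone dimension $d$, near-optimal regret
requires $T^{1-\cO(1/d)}$ calls. So the exponent in Corollary~\ref{cor:sub} cannot
be replaced by an absolute constant below one.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Take $N=12Q$ random subsets of $[T]$ of density $\rho=T^{-1/s}$. They form a
class of dual VC density $s$ and Littlestone dimension $\cO(s)$. On round $t$ the
adversary presents the point $t$. It counts the concepts containing $t$,
subtracts the conditional expectation of this count given what has been revealed,
and biases the label by about $\kappa\asymp1/\sqrt{\rho N}$ times the difference.
An entropy argument shows that the counts keep a constant fraction of their
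variance, so the average concept gains $\Omega(\kappa\rho T)$ over random
guessing. The learner gains only from calls made within the current round, and at
most $\kappa$ per call. For $Q\ll\rho T$, the regret is therefore
$\Omega(T\sqrt{\rho/Q})$. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

This adversary reads the past oracle calls, as does the one in \cite{AHR26}. We
do not determine the tradeoff against an adversary that sees only the predictions.

\begin{thebibliography}{WGKT26}\small\setlength{\itemsep}{0pt}
\bibitem[AAD+23]{AAD23} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson.
Online learning and solving infinite games with an ERM oracle. COLT, 2023.
\bibitem[ABD+21]{ABD21} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor,
E. Yogev. Adversarial laws of large numbers and optimal regret in online
classification. STOC, 2021.
\bibitem[AHR25]{AHR25} I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between
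mistakes and ERM oracle calls in online and transductive online learning.
arXiv:2506.00135.
\bibitem[AHR26]{AHR26} I. Attias, S. Hanneke, A. Ramaswami. Regret--oracle
complexity tradeoffs in agnostic online learning. arXiv:2605.07155.
\bibitem[Ass83]{Ass83} P. Assouad. Densit\'e et dimension. Ann. Inst. Fourier, 1983.
\bibitem[BH26]{BH26} G. Buzaglo, E. Hazan. Oracle-efficient online classification
with stochastic inputs and adversarial outputs. arXiv:2609.33760.
\bibitem[BPS09]{BPS09} S. Ben-David, D. P\'al, S. Shalev-Shwartz. Agnostic online
learning. COLT, 2009.
\bibitem[CO18]{CO18} A. Cutkosky, F. Orabona. Black-box reductions for
parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem[GW01]{GW01} B. G\"artner, E. Welzl. A simple sampling lemma: analysis and
applications in geometric optimization. Discrete Comput. Geom., 2001.
\bibitem[HK16]{HK16} E. Hazan, T. Koren. The computational power of optimization
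in online learning. STOC, 2016.
\bibitem[HU14]{HU14} M. Hardt, J. Ullman. Preventing false discovery in
interactive data analysis is hard. FOCS, 2014.
\bibitem[HW87]{HW87} D. Haussler, E. Welzl. $\epsilon$-nets and simplex range
queries. Discrete Comput. Geom., 1987.
\bibitem[KS24]{KS24} A. Kozachinskiy, T. Steifer. Simple online learning with
consistent oracle. COLT, 2024. arXiv:2308.08055.
\bibitem[KV05]{KV05} A. Kalai, S. Vempala. Efficient algorithms for online
decision problems. J. Comput. Syst. Sci., 2005.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes
abound. Machine Learning, 1988.
\bibitem[MVV87]{MVV87} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy
as matrix inversion. Combinatorica, 1987.
\bibitem[MWW93]{MWW93} J. Matou\v sek, E. Welzl, L. Wernisch. Discrepancy and
approximations for bounded VC-dimension. Combinatorica, 1993.
\bibitem[Pis75]{Pis75} G. Pisier. Martingales with values in uniformly convex
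spaces. Israel J. Math., 1975.
\bibitem[RBG01]{RBG01} L. R\'onyai, L. Babai, M. Ganapathy. On the number of
zero-patterns of a sequence of polynomials. J. Amer. Math. Soc., 2001.
\bibitem[SB14]{SB14} S. Shalev-Shwartz, S. Ben-David. \emph{Understanding Machine
Learning}. Cambridge University Press, 2014.
\bibitem[VBRS26]{VBRS26} S. Voitovych, A. Block, A. Rakhlin, A. Shetty.
Oracle-efficient and parameter-free agnostic smoothed online learning.
arXiv:2610.10499.
\bibitem[VTS05]{VTS05} V. Vovk, A. Takemura, G. Shafer. Defensive forecasting.
AISTATS, 2005.
\bibitem[WGKT26]{WGKT26} J. Weibel, P. Gaillard, W. Koolen, A. Taylor. An
$\Omega(T^{3/4})$ lower bound for projection-free online learning with linear
minimization oracles. arXiv:2610.37845.
\bibitem[Wu26]{Wu26} C. Wu. The complexity of oracle-efficient realizable
transductive learning. arXiv:2611.28757.
\end{thebibliography}

\appendix

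\section{Additional Related Work}

\paragraph{Oracle-Efficient Online Learning.} One ERM call per round suffices for
$\sqrt T$-type regret when the instances are i.i.d.\ \cite{BH26} or smooth
\cite{VBRS26}. We make no assumption on the instances. Hazan and Koren
\cite{HK16} bound the total running time from below in terms of the number of
experts, and Wu \cite{Wu26} proves mistake lower bounds against polynomially many
calls in the transductive setting. Neither result restricts the dimension to be
constant. Oracle lower bounds are also known for projection-free online convex
optimization \cite{WGKT26}, where the oracle optimizes over a general convex set.

\paragraph{Origins of the Techniques.} Representing concepts by mistake lists is
the idea of \cite{BPS09}. Our betting rule is a form of defensive forecasting
\cite{VTS05}, with clipping as in the reductions of \cite{CO18}. The subroutine
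\texttt{Pin} draws on follow-the-perturbed-leader \cite{KV05}, the isolation
lemma \cite{MVV87}, and the symmetry argument of the sampling lemma \cite{GW01}.
The induction on scales was suggested by Pisier's submultiplicativity argument
\cite{Pis75}. The analysis of cells uses the $\epsilon$-net argument of
\cite{HW87}, and dual shatter bounds are known to improve on random sampling in
discrepancy theory \cite{MWW93}. Aiming at the unseen part of a population, as
our lower bound does, is familiar from adaptive data analysis \cite{HU14}.

\section{Proofs for Section~\ref{sec:scout}}\label{app:upper}

We may decrease $\beta$, so we assume that $1/\beta\ge4$ is an integer. We may
assume $s\ge2$, since $T^{3/4}/\sqrt Q\le\sqrt T+T/Q$. We may assume $Q\le T$,
since the claimed bound is already $\tO(\sqrt T)$ at $Q=T$. We will bound the
regret on every prefix, so we may round $T$ up to a power of two. Finally, we
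take $T$ large in terms of $d,s,B,\beta$. Then each quantity below that is
$\cO(\log T)$ is at most $\Lambda$, and $T^{\cO(1)}e^{-\Lambda/2}\le1/T$. Note
that $K\ge\Lambda^{16}$.

\paragraph{Implementation of \texttt{Pin}.} Up to an additive constant, $|P|$
times the objective in Step 3 equals $\sum_tw_tc(x_t)$ for integers $w_t$ with
$\sum_t|w_t|\le5T^3$. The query lists $|w_t|$ copies of
$(x_t,\mathbb I[w_t>0])$ in order of $t$, followed by $1+\sum_t|w_t|$ copies of
$S$. Since $S$ is realizable, every empirical minimizer lies in $\cC_S$ and
maximizes the objective there. The query, and hence $\hat c$, is unchanged when
$t_1,\dots,t_n$ are permuted. The returned list is realized by $\hat c$, and its
last example is a mistake of $g_S$. It is therefore a mistake list.

\medskip
For a finite sequence $\mu=((x_t,r_t))_t$ in $\cX\times\{-1,0,1\}$, write
$\mu(f)=\sum_tr_tf(x_t)$. We say that $\mu$ \emph{passes} $f:\cX\to\{0,1\}$ if
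$|\mu(f)|\le\Lambda\sqrt{\sum_tf(x_t)}$.

\begin{lemma}[Every Test Is Passed]\label{lem:bet}
On every run, $\mu_Y$ passes $f$ for each test $f$ on $Y$. Moreover, for all
$\tau\le T$ and $c\in\cC$,
\[
 \sum_{t\le\tau}\tilde y_t(c(x_t)-p_t)\le\mu_{(0,\tau]}(c)+1.
\]
\end{lemma}

\begin{proof}
There are at most $2TK$ blocks. In each of the $\Lambda$ repetitions for a block,
at most $2\Lambda T$ tests receive bettors. So at most $T^3$ tests ever receive
bettors, and the total initial wealth is at most $1$. The update on round $t$
changes the total wealth by $r_tz_t$. If $r_t=1$ then $z_t<1$, and if $r_t=-1$
then $z_t>0$, so $r_tz_t\le1$. All wealths stay positive. Hence every wealth is
at most $T+1$, and $\sum_{t\le\tau}r_tz_t\ge-1$.

Fix a test with $n_f=\sum_{t\in Y}f(x_t)\ge1$. Since $\ln(1+x)\ge x-x^2$ for
$|x|\le1/2$, each rate $\eta$ satisfies
$\eta\mu_Y(f)-\eta^2n_f\le\ln(T^4(T+1))\le6\ln T$. Choose $\eta$ with the sign of
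$\mu_Y(f)$ and $1/4<|\eta|\sqrt{n_f}\le1/2$. This gives
$|\mu_Y(f)|\le(24\ln T+1)\sqrt{n_f}\le\Lambda\sqrt{n_f}$.

For the second claim, it suffices to show
$\tilde y_t(c(x_t)-p_t)\le r_t(c(x_t)-z_t)$. If $r_t=0$, then $p_t=y_t$ and the
left side is at most zero. Otherwise $r_t=\tilde y_t$ and $r_tp_t\ge r_tz_t$.
\end{proof}

\begin{lemma}[Tests Control the Sampler]\label{lem:sample}
Let $\pi$ be a finitely supported distribution on Boolean combinations of at most
$M$ concepts. Let $1\le L\le T$, and let $m\le T$ be a power of two. Draw
$g_1,\dots,g_m,h_1,\dots,h_m$ independently from $\pi$, and let $\cP_j$ be the
set of cells of $h_1,\dots,h_{2^j}$. With probability at least $1/2$, every
sequence $\mu$ of length at most $L$ that passes all $g_i$ and the indicators of
all these cells satisfies
\[
 \E_{g\sim\pi}|\mu(g)|\le\Lambda^4\Xi,\qquad\text{where }\
 \Xi=\sqrt L+\frac Lm+\frac{L^{1-1/(2s)}}{\sqrt m}.
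\]
\end{lemma}

\begin{proof}
Any $n$ functions in the support of $\pi$ have at most $B(Mn)^s\le\Lambda n^s$
cells. Let $\mathcal M$ be the set of sequences of length at most $L$ that pass
all the cell indicators. It depends only on the $h_i$. Define
\[
 U=\sup_{\mu\in\mathcal M}\Big(\E_{g\sim\pi}|\mu(g)|
 -\frac1m\sum_{i}|\mu(g_i)|\Big).
\]
The empty sequence shows that $U\ge0$. Let $f=\frac1m\sum_i\epsilon_ig_i$, with
independent uniform signs $\epsilon_i$. Conditionally on the $h_i$, we apply
symmetrization and then contraction for the $1$-Lipschitz map $|\cdot|$
\cite[Lemmas 26.2 and 26.9]{SB14}. This gives
\begin{equation}\label{eq:sym}
 \E U\le2\,\E\sup_{\mu\in\mathcal M}\frac1m\sum_i\epsilon_i|\mu(g_i)|
 \le2\,\E\sup_{\mu\in\mathcal M}\mu(f).
\end{equation}

Put $\omega_j=\Lambda/\sqrt{m2^j}$. We claim that, with probability at least
$1-1/T$, we have $|f|\le\omega_0$ everywhere, and for each $j$ the function $f$
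varies by at most $\omega_j$ on each cell of $\cP_j$. Fix $j$ and condition on
the multiset of the $m+2^j$ functions $g_1,\dots,g_m,h_1,\dots,h_{2^j}$. The
$h_i$ are a uniformly random $2^j$ of them, and the multiset has $T^{\cO(1)}$
pairs of cells. A pair separated by more than $\Lambda m/2^j$ of the functions is
separated by none of these $h_i$ with probability at most
$(1-2^j/(2m))^{\Lambda m/2^j}\le e^{-\Lambda/2}$. Outside these events, two
points in one cell of $\cP_j$ are separated by at most $\Lambda m/2^j$ of the
$g_i$. Now condition on all the functions. By Hoeffding's inequality, the values
of $f$ at two such points differ by more than $\omega_j$ with probability at most
$2e^{-\Lambda/2}$. The same bound holds for the event $|f(x)|>\omega_0$. Only
$T^{\cO(1)}$ distinct events occur in this argument, so a union bound proves the
claim.

For $\mu\in\mathcal M$, let $V_j=\sum_{A\in\cP_j}|\mu(\mathbf 1_A)|$. Clearly
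$V_j\le L$, and Cauchy--Schwarz gives $V_j\le\Lambda\sqrt{L\cdot\Lambda2^{js}}$.
Take the geometric mean of these bounds with weights $1-1/s$ and $1/s$. Since
$s\ge2$,
\[
 V_j\le\Lambda L^{1-1/(2s)}2^{j/2}.
\]
Choose a representative of each cell, and let $f_j(x)$ be the value of $f$ at the
representative of the cell of $\cP_j$ containing $x$. The partitions are nested.
On the event of the claim, $f_j-f_{j-1}$ is therefore constant on the cells of
$\cP_j$ and bounded by $\omega_{j-1}$. With $j_*=\log_2m$, we obtain
\[
 |\mu(f)|\le\omega_0V_0+\sum_{j=1}^{j_*}\omega_{j-1}V_j+\omega_{j_*}L
 \le\Lambda^3\Big(\frac{L^{1-1/(2s)}}{\sqrt m}+\frac Lm\Big).
\]
Off that event, $|\mu(f)|\le T$. So \eqref{eq:sym} gives $\E U\le2\Lambda^3\Xi$,
and $U\le4\Lambda^3\Xi$ with probability at least $1/2$. In that case, any
$\mu\in\mathcal M$ that passes every $g_i$ has
$\E_\pi|\mu(g)|\le4\Lambda^3\Xi+\Lambda\sqrt L\le\Lambda^4\Xi$.
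\end{proof}

The next two lemmas hold for every fixed sequence $((x_t,r_t))_{t\in I}$, where
$I$ is a dyadic interval of length at least $b$. Their probabilities refer only
to a fresh execution of Algorithm~\ref{alg:draw} on that sequence.

\begin{lemma}[One Pin Preserves Correlation]\label{lem:pin}
Let $S$ be a mistake list, let $\sigma\in\{\pm1\}$, and let $a>0$. Let
$J\subseteq I$ be an interval divided into $k_1$ equal segments, each divided
into $k_2$ equal pieces, where every piece is a union of blocks. Suppose that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\max_{c\in\cC_S}\sigma\mu_J(c)\ge a$;
\item every subinterval of a segment has norm at most $a/8$;
\item every piece has norm at most $\omega:=a/(\Lambda^2k_1)$;
\item $\sum_{Y\subseteq J}|\mu_Y(g_S)|<a/4$, where $Y$ ranges over blocks of $I$.
\end{enumerate}
Then, with probability at least $K^{-5}$, \texttt{Pin}$(S,\sigma)$ chooses $w$ to
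be the left endpoint of a piece $J'$ and returns a list $S'$ with
$\max_{c\in\cC_{S'}}\sigma\mu_{J'}(c)\ge a/(\Lambda k_1k_2)$.
\end{lemma}

\begin{proof}
Call the event in the conclusion \emph{success}. Negating the residuals if
necessary, we take $\sigma=1$. All concepts in this proof range over $\cC_S$. We
first identify good values of $u,v,n,\Delta$.

\underline{Choice of $u$ and $v$.} Let $u$ be the left endpoint of $J$. Put
$G_w(c)=\mu_{(u,w]}(c)$ and $\Phi(w)=\max_cG_w(c)$. Across $J$, the function
$\Phi$ goes from $0$ to at least $a$. Consider the segments after the last
segment endpoint at which $\Phi\le a/2$. One of them, $(v,v']$, satisfies
\[
 \Phi(v')-\Phi(v)\ge a/(2k_1),\qquad \Phi(v')>a/2.
\]
By (ii), $\Phi(v)>3a/8$, and so $v>u$. This fixes $P=(u,v]$ and the sets $D(c)$.
Let $\mathcal W$ be the set of piece endpoints in $[v,v']$. If $D(c)=\emptyset$
and $w\in\mathcal W$, then (iv) and (ii) give $G_w(c)<a/4+a/8<\Phi(v)$.

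\underline{Choice of $n$ and $\Delta$.} For $n\in\{1,2,4,\dots,2T\}$, let
\[
 \Gamma_n=\max\Big(\{\Phi(v)\}\cup
 \{G_w(c):w\in\mathcal W,\ |D(c)|\le|P|/n\}\Big).
\]
Then $\Gamma_1\ge\Phi(v')$ and $\Gamma_{2T}=\Phi(v)$. So we can fix $n\le T$ with
\[
 \Gamma_n-\Gamma_{2n}\ge\gamma:=\frac{a}{2k_1(1+\log_2T)}.
\]
Put $\theta=\Gamma_{2n}\ge\Phi(v)$. There are $c^*$ and $w^*\in\mathcal W$ with
$|D(c^*)|\le|P|/n$ and $G_{w^*}(c^*)\ge\theta+\gamma$.

Norms are integers and, by (i), some piece has nonzero norm. Hence $\omega\ge1$.
Also $2\omega\le a\le T$. Let $\Delta$ be the power of two in $(\omega,2\omega]$,
and let $\lambda=1+d\log_2(T+1)$. Since
$8(\lambda+3)(1+\log_2T)\le\Lambda^2$, we have $\Delta(\lambda+3)\le\gamma/2$.
From now on we condition on \texttt{Pin} drawing these $u,v,n,\Delta$, which has
probability $K^{-2}(1+\log_2T)^{-2}$.

\underline{The first $n-1$ points.} Put
\[
 N(c)=|\{e<n:t_e\in D(c)\}|,\qquad \delta(c)=n|D(c)|/|P|,\qquad
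 \xi(c)=N(c)-3\delta(c).
\]
We have $\E2^{N(c)}\le\exp(\delta(c))\le2^{3\delta(c)/2}$. By Sauer's lemma there
are at most $(T+1)^d$ distinct sets $D(c)$. By Markov's inequality and a union
bound, with probability at least $1/2$ every $c$ satisfies
$N(c)\le\frac32\delta(c)+\lambda$. Fix $t_1,\dots,t_{n-1}$ with this property.
Then
\begin{equation}\label{eq:xi}
 \xi(c)\le\min\{\lambda,\,2\lambda-N(c)\}\ \text{ for all }c,
 \qquad \xi(c^*)\ge-3.
\end{equation}
Let $\Psi(w)=\max_c\,(G_w(c)+\Delta\xi(c))$. By \eqref{eq:xi},
\[
 \Psi(v)\le\theta+\Delta\lambda,\qquad
 \Psi(w^*)\ge\theta+\gamma-3\Delta\ge\theta+\Delta\lambda+\gamma/2.
\]
Consider the last point of $\mathcal W$ before $w^*$ at which
$\Psi\le\theta+\Delta\lambda$. Between it and $w^*$ there is a piece $J'=(w,w']$
with $\Psi(w')-\Psi(w)\ge\gamma/(2k_2)$ and $\Psi(w')>\theta+\Delta\lambda$. Let
$c'$ attain $\Psi(w')$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
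\item $\mu_{J'}(c')\ge\Psi(w')-\Psi(w)\ge a/(\Lambda k_1k_2)$;
\item $G_{w'}(c')>\theta=\Gamma_{2n}$ by \eqref{eq:xi}, and hence
$|D(c')|>|P|/(2n)$;
\item $G_w(c')+\Delta\xi(c')=\Psi(w')-\mu_{J'}(c')\ge\Psi(w)-\omega$ by (iii).
\end{enumerate}
The value of $w$ drawn by \texttt{Pin} is independent of the points $t_e$, so it
equals this $w$ with probability $1/K$. Suppose that it does.

\underline{The last point.} The objective of \texttt{Pin} is
$G_w(c)+\Delta\xi(c)+\Delta\,\mathbb I[t_n\in D(c)]$. By (b), $t_n\in D(c')$ with
probability at least $1/(2n)$. In that case $c'$ scores more than $\Psi(w)$, by
(c) and $\Delta>\omega$. Every $c$ with $t_n\notin D(c)$ scores at most
$\Psi(w)$. Therefore $t_n\in D(\hat c)$, and so $\hat c(x_{t_n})=c'(x_{t_n})$. If
Step 4 selects $e=n$, then $c'\in\cC_{S'}$, and (a) gives success.

To count the choices in Step 4, compare the scores of $\hat c$ and $c^*$. By
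\eqref{eq:xi},
\[
 G_w(\hat c)+\Delta(2\lambda-N(\hat c)+1)\ge G_w(c^*)-3\Delta .
\]
By (iii), $|G_w(c)|\le K\omega<K\Delta$ for every $c$. So there are
$N(\hat c)+1\le2K+2\lambda+5\le3K$ choices. Altogether,
\[
 \PP(\text{success and }e=n\mid u,v,n,\Delta)
 \ge\frac12\cdot\frac1K\cdot\frac1{2n}\cdot\frac1{3K}.
\]

\underline{Symmetry.} The points $t_1,\dots,t_n$ are i.i.d., $\hat c$ is
invariant under permuting them, and success depends only on $w$ and $t_e$. So the
same bound holds for each of the $n$ possible values of $e$. Summing over them
and removing the conditioning, success has probability at least
$1/(12K^4(1+\log_2T)^2)\ge K^{-5}$.
\end{proof}

\begin{lemma}[The Sampler Detects a Large Norm]\label{lem:detect}
Suppose that $\|\mu_I\|\ge a>0$ and that, for $1\le j\le2M+2$, every subinterval
of $I$ of length at most $|I|/K_j$ has norm at most $\Lambda aK_j^{-\beta}$. Then,
summing over the blocks of $I$,
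\[
 \sum_Y\E_{g\sim\pi_Y}|\mu_Y(g)|\ge aK^{-5M-2}.
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ with $\max_{c\in\cC}\sigma\mu_I(c)\ge a$, and put
$a_\ell=a/(\Lambda^\ell K_{2\ell})$. Call $(S,J)$ \emph{alive at level $\ell$} if
$S$ is a mistake list of length $\ell$, $J\subseteq I$ is a dyadic interval of
length $|I|/K_{2\ell}$, and $\max_{c\in\cC_S}\sigma\mu_J(c)\ge a_\ell$. The empty
list with $J=I$ is alive at level $0$.

Let $(S,J)$ be alive at level $\ell\le M$. Put $k_1=K_{2\ell+1}/K_{2\ell}$ and
$k_2=K_{2\ell+2}/K_{2\ell+1}$. By \eqref{eq:K},
\[
 \Lambda aK_{2\ell+1}^{-\beta}=\frac{a}{\Lambda^{M+2}K_{2\ell}}\le\frac{a_\ell}8,
 \qquad
 \Lambda aK_{2\ell+2}^{-\beta}=\frac{a}{\Lambda^{M+2}K_{2\ell+1}}
 \le\frac{a_\ell}{\Lambda^2k_1}.
\]
So (i)--(iii) of Lemma~\ref{lem:pin} hold with $a_\ell$ in place of $a$. If (iv)
holds too, then with probability at least $K^{-5}$ the next pin yields a pair
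$(S',J')$ that is alive at level $\ell+1$, where $J'\subseteq J$ has left
endpoint $w$. No mistake list has length $M+1$, so (iv) fails at level $M$.

Now apply \texttt{Pin} repeatedly, starting from the empty list. With probability
at least $K^{-5M}$, this chain reaches, through nested intervals, a pair $(S,J)$
alive at some level $\ell\le M$ with
\[
 \sum_{Y\subseteq J}|\mu_Y(g_S)|\ge a_\ell/4\ge a/K .
\]
Every $w$ drawn on the way is at most the left endpoint of $J$. Couple the
samplers of all blocks by giving them the same coins. If they draw this $\sigma$
and this $\ell$, then the sampler of every block $Y\subseteq J$ outputs $g_S$.
These two draws are independent of the coins used by \texttt{Pin}. By linearity
of expectation, the sum in the statement is at least
$\frac{1}{2(M+1)}K^{-5M}\cdot a/K\ge aK^{-5M-2}$.
\end{proof}

\begin{lemma}[Small Norms at Every Scale]\label{lem:scales}
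Let $\alpha(L)=K^{5M+4}\big(\sqrt L+b^{1-\beta}L^\beta+\sqrt{bL^{1-1/s}}\big)$.
With probability at least $1-1/T$, every dyadic interval $I$ has norm at most
$\alpha(|I|)$, and every interval has norm at most $\Lambda\alpha(T)$. This holds
even if each example depends on all the coins drawn before it.
\end{lemma}

\begin{proof}
Consider a block $Y$ of a dyadic interval of length $L\ge b$. Given the past,
$\pi_Y$ is fixed, and the $\Lambda$ repetitions for $Y$ use fresh coins. With
probability at least $1-2^{-\Lambda}$, one of them has the property in
Lemma~\ref{lem:sample}, with $m=L/b$. By a union bound, this holds for all blocks
with probability at least $1-1/T$. Fix such a run. By Lemma~\ref{lem:bet},
$\mu_Y$ passes the tests of that repetition, so
\begin{equation}\label{eq:block}
 \E_{g\sim\pi_Y}|\mu_Y(g)|\le\Lambda^4\big(\sqrt L+b+\sqrt{bL^{1-1/s}}\big)
 \le\Lambda^4K^{-5M-4}\alpha(L).
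\end{equation}

We use induction on $L=|I|$. If $L<b$, then
$\|\mu_I\|\le L\le b^{1-\beta}L^\beta\le\alpha(L)$. Let $L\ge b$. Since $s\ge2$
and $\beta\le1/4$, every exponent of $L$ in $\alpha(L)$ is at least $\beta$. Thus
$\alpha(L/K_j)\le K_j^{-\beta}\alpha(L)$. Every interval is a disjoint union of
at most $\Lambda$ dyadic intervals. By induction, for $1\le j\le2M+2$, every
subinterval of $I$ of length at most $L/K_j$ has norm at most
$\Lambda\alpha(L)K_j^{-\beta}$. If $\|\mu_I\|\ge\alpha(L)$, then
Lemma~\ref{lem:detect} and \eqref{eq:block} give
\[
 K^{-5M-2}\alpha(L)\le K\cdot\Lambda^4K^{-5M-4}\alpha(L),
\]
which contradicts $K>\Lambda^4$. The bound for arbitrary intervals follows from
the same dyadic decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One sample costs at most $2M$ calls, including those of the base learner. For
each of at most $\Lambda$ lengths $L$, there are $KT/L$ blocks, each with
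$2\Lambda L/b$ samples. So the number of calls is at most
$4M\Lambda^2KT/b\le K^2T/b\le Q$. Queries have length $\cO(MT^3)$, there are at
most $T^4$ bettors, and evaluating a test takes at most $MT$ evaluations of
returned concepts. This gives the bound on the running time.

Since $\hat y_t$ is drawn after $y_t$ is fixed,
$\E[\tilde y_t\hat y_t]=\E[\tilde y_tp_t]$. By Lemmas~\ref{lem:bet}
and~\ref{lem:scales}, the expected regret on any prefix is at most
$\Lambda\alpha(T)+2$. Finally, $b\le2K^2T/Q$ gives
\[
 \alpha(T)\le2K^{5M+6}\Big(\sqrt T+\frac T{Q^{1-\beta}}
 +\frac{T^{1-1/(2s)}}{\sqrt Q}\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove each of the three terms separately. Uniformly random labels
and the two constant concepts give $\Omega(\sqrt T)$. Next,
\cite[Theorem~5.1]{AHR26} proves the lower bound $\frac T{2(Q+1)}-\frac Q2$ for
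classes of indicators of disjoint sets, which lie in $\cF(1,1,2)$. This bound is
at least $T/(8Q)$ for $Q\le\sqrt T/2$. For larger $Q$ we have $T/Q\le2\sqrt T$.

Put $\rho=T^{-1/s}$, so that the third term is $T\sqrt{\rho/Q}$. It is at most
$T/Q$ if $Q\le1/\rho$, and at most $\sqrt{32T}$ if $Q\ge\rho T/32$. We may thus
assume
\[
 1/\rho\le Q\le\rho T/32,
\]
which forces $s>2$. By decreasing $c_0$, we may also take $T$ large in terms of
$s$.

Let $N=12Q\le T$. Identify $[T]$ with a subset of $\cX$, and draw an $N\times T$
matrix of independent $\mathrm{Bernoulli}(\rho)$ entries $c_j(t)$. Its rows,
extended by zero outside $[T]$, form the class $\cC$. The oracle returns the
minimizer of smallest index.

\begin{lemma}[Dimensions of the Random Class]\label{lem:dim}
There is $B_0=B_0(s)$ such that $\cC\in\cF(2\lceil3s\rceil,s,B_0)$ with
probability at least $1-1/T$.
\end{lemma}

\begin{proof}
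Let $\ell=\lceil3s\rceil$. An all-ones $\ell\times\ell$ submatrix exists with
probability at most $T^{2\ell}\rho^{\ell^2}\le T^{-6}$. A shattered tree of depth
$2\ell$ yields such a submatrix: the first $\ell$ points on its all-ones path are
distinct, and at least $2^\ell$ concepts equal $1$ on all of them.

Now fix $n$ rows and let $w=\lfloor s\rfloor+1$. Call a point \emph{heavy} if at
least $w$ of these rows equal $1$ on it. The other points occupy at most
$(n+1)^{\lfloor s\rfloor}\le(2n)^s$ cells. If $n\rho\ge1$, there are at most
$T\le n^s$ heavy points. Otherwise their number is binomial with mean at most
$T(n\rho)^w=n^s(n\rho)^{w-s}$. Let $C=6s/(w-s)>e^2$. By the Chernoff bound, the
number of heavy points exceeds $Cn^s$ with probability at most
$(e^{-1}(n\rho)^{w-s})^{Cn^s}$. For $n\le\rho^{-1/2}$, this is at most
$\rho^{3sn}=T^{-3n}$. For $n>\rho^{-1/2}$, it is at most
$\exp(-n^s)\le\exp(-nT^{1/4})\le T^{-3n}$. A union bound over $n$ and the at most
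$T^n$ choices of rows proves the lemma, with $B_0=2^s+C$.
\end{proof}

\paragraph{Revealed information.} We view an ERM call as a sequence of
\emph{probes}. Order the pairs $(j,v)\in[N]\times\{0,1\}^T$ by the error of $v$
on the query, then by $j$, and then lexicographically. Ask ``is $c_j=v$?'' in
this order until the answer is yes. The last pair is the oracle's answer, and it
determines the outcomes of all earlier probes. In addition, we reveal column $t$
of the matrix after the prediction on round $t$, just before the label.

Let $\cI_t$ be all the information revealed before round $t$. The adversary can
compute it from the matrix and the transcript. Each probe and each revealed entry
concerns a single row. The label $y_t$ will be a randomized function of $\cI_t$
and column $t$, so it adds no information about the matrix. Consequently, between
any two probes, \emph{the rows are conditionally independent}, and each has its
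prior law conditioned on the facts revealed about it. This conditional law does
not depend on the learner's coins.

\paragraph{The adversary.} Set $x_t=t$ and $\kappa=1/(32\sqrt{\rho N})$, and let
$\clip$ denote truncation to $[-1,1]$. Define
\[
 Z_t=\sum_{j\le N}c_j(t),\qquad X_t=Z_t-\E[Z_t\mid\cI_t],\qquad
 F_t=\tfrac12\big(\clip(\kappa X_t)-\E[\clip(\kappa X_t)\mid\cI_t]\big).
\]
At the start of round $t$, the adversary uses a fresh coin to draw
$\tilde y_t\in\{\pm1\}$ with mean $F_t$. This strategy does not use the learner's
coins, so we fix them in the next two lemmas. We also assume that the learner
makes exactly $Q$ calls, adding dummy calls after the last round if necessary.
Expectations include the random matrix.

\begin{lemma}[The Learner Gains Little]\label{lem:learner}
$\E\sum_t\tilde y_t\hat y_t\le\kappa Q$.
\end{lemma}

\begin{proof}
Follow the conditional expectation of $F_t$ through the probes made on round $t$
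before the prediction. It starts at zero, and $\E[\tilde y_t\hat y_t]$ is at most
the expected absolute value at which it ends. Consider a probe of row $j$ whose
answer is yes with conditional probability $q$. Given $\cI_t$, changing one row
changes $F_t$ by at most $\kappa/2$. The other rows have the same conditional law
under both answers. So the two possible new conditional expectations differ by at
most $\kappa/2$, and the expected absolute increment is at most
$2q(1-q)\cdot\kappa/2\le\kappa q$. Summed over all probes of all rounds, the
values $q$ have the same expectation as the number of yes answers, which is $Q$.
\end{proof}

\begin{lemma}[The Average Concept Gains]\label{lem:concept}
$\E\sum_t\tilde y_tZ_t\ge\kappa\rho NT/16$.
\end{lemma}

\begin{proof}
Write $\Ent$ for Shannon entropy and $\phi$ for the binary entropy function, both
in nats. Let $O_1,\dots,O_Q$ be the returned pairs of index and row. Since
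$\rho T\ge\sqrt T$, the Chernoff bound shows that the largest row has expected
weight at most $2\rho T$. By subadditivity of entropy and concavity of $\phi$,
\[
 \Ent(O_i)\le\ln N+T\phi(2\rho)\le3T\phi(\rho).
\]
The information $\cI_t$ is determined by $O_1,\dots,O_Q$, the columns before $t$,
and the adversary's coins. These coins are independent of the matrix. With
$m_{jt}=\PP(c_j(t)=1\mid\cI_t)$, the chain rule gives
\[
 \sum_{j,t}\E\phi(m_{jt})=\sum_t\Ent(\text{column }t\mid\cI_t)
 \ge NT\phi(\rho)-\sum_i\Ent(O_i)\ge\tfrac34NT\phi(\rho).
\]
Let $\bar m$ be the average over $j,t$ of $\E\min\{m_{jt},1-m_{jt}\}$. Jensen's
inequality gives $\phi(\bar m)\ge\frac34\phi(\rho)$. Since $\rho$ is small, this
is at least $\phi(\rho/2)$, so $\bar m\ge\rho/2$. By conditional independence of
the rows,
\[
 \sum_t\E X_t^2=\sum_{j,t}\E[m_{jt}(1-m_{jt})]\ge\rho NT/4.
\]
Next, $Z_t$ is binomial with mean $\rho N\ge1$. By the triangle inequality in
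$L^4$ and the conditional Jensen inequality,
$\E X_t^4\le16\,\E(Z_t-\rho N)^4\le64(\rho N)^2$.

Both $F_t$ and $X_t$ have conditional mean zero given $\cI_t$. Hence
$\E[\tilde y_tZ_t]=\E[F_tX_t]=\frac12\E[X_t\clip(\kappa X_t)]$. Using
$x\,\clip(\kappa x)\ge\kappa x^2-\kappa^3x^4$, we conclude that
\[
 \E\sum_t\tilde y_tZ_t\ge\frac{\kappa\rho NT}2\Big(\frac14-64\kappa^2\rho N\Big)
 =\frac{3\kappa\rho NT}{32}\ge\frac{\kappa\rho NT}{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The best concept does at least as well as the average row. Average
Lemmas~\ref{lem:learner} and~\ref{lem:concept} over the learner's coins. Since
$Q\le\rho T/32$,
\[
 \E[\Reg_T]\ge\kappa\Big(\frac{\rho T}{16}-Q\Big)\ge\frac{\kappa\rho T}{32}
 =\frac{T}{1024}\sqrt{\frac{\rho}{12Q}}.
\]
The right side is $\Omega(\sqrt T)$, and by Lemma~\ref{lem:dim}, classes outside
$\cF(d,s,B)$ contribute at most $1$ to the left side. So some fixed class in
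$\cF(d,s,B)$, with its fixed oracle and the adversary above, forces expected
regret $\Omega(T\sqrt{\rho/Q})$.
\end{proof}

\section{Optimal Oracle Complexity in the $k$-Realizable Setting}\label{app:k}

A sequence is \emph{$k$-realizable} if some concept makes at most $k$ mistakes on
it. In this section $\tO$ hides powers of $\log k$, and we measure the learner's
loss by its mistake probabilities $|p_t-y_t|$.

\begin{theorem}[Horizon-Free Learning]
Fix $d,B$ and $s>2$. For every $k\ge2$, there is a learner that makes
$\cO(k^{1-1/s})$ ERM calls in total and has the following guarantee. For every
$\cC\in\cF(d,s,B)$, every horizon, and every adaptive adversary that produces a
$k$-realizable sequence, with probability at least $1-1/k$,
\[
 \sum_t|p_t-y_t|-\min_{c\in\cC}\sum_t\mathbb I[c(x_t)\ne y_t]\le\tO(\sqrt k).
\]
For $d,B$ as in Theorem~\ref{thm:lower}, this guarantee requires
$\tilde\Omega(k^{1-1/s})$ calls.
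\end{theorem}

\begin{proof}
Choose $\beta$ with $(1-1/s)(1-\beta)\ge1/2$. Let $n$ be the least power of two
that is at least $4k$ and at least a sufficiently large constant. Run
\texttt{SCOUT} with horizon $n$ and budget $\lceil n^{1-1/s}\rceil$, so that
$\Lambda\alpha(n)=\tO(\sqrt n)$. Whenever $p_t=y_t$, discard the example and
repeat the internal round from Step 2. Step 1 does not use the current example,
so no call is repeated. If $n$ examples have been retained, predict zero from
then on.

Lemma~\ref{lem:scales} applies to the retained examples, extended arbitrarily to
length $n$ if the game ends first. Consider its event, which has probability at
least $1-1/n$. On retained rounds, $r_t=\tilde y_t$. Let $c^*$ make at most $k$
mistakes. If $n$ examples were retained, then the norm bound and the constant
test would give
\[
 n/2\le n-2k\le\sum_{\text{retained }t}r_t(2c^*(x_t)-1)
 \le2\Lambda\alpha(n)+\Lambda\sqrt n,
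\]
which is false for large $n$. So the internal horizon is never exhausted. By
Lemma~\ref{lem:bet}, the retained rounds contribute at most $\Lambda\alpha(n)+1$
to the regret against any concept. The learner has zero loss on discarded rounds.
This proves the upper bound.

Every sequence of length $k$ is $k$-realizable, and on such sequences the
guarantee implies expected regret $\tO(\sqrt k)$. The lower bound now follows
from Theorem~\ref{thm:lower} with $T=k$.
\end{proof}

\end{document}
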